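\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Act}{\mathcal{T}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\BSE}{\mathtt{BSE}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\UO}{U_{\mathtt O}}
\newcommand{\UL}{U_{\mathtt L}}
\newcommand{\CO}{C_{\mathtt O}}
\newcommand{\CL}{C_{\mathtt L}}
\newcommand{\rO}{\rho_{\mathtt O}}
\newcommand{\rL}{\rho_{\mathtt L}}
\newcommand{\nO}{n_{\mathtt O}}
\newcommand{\nL}{n_{\mathtt L}}
\newcommand{\hatnO}{\hat n_{\mathtt O}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

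\title{Non-manipulable Learning in Budgeted Games Without Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a repeated game with budgets, a learner wants two guarantees at once. No adaptive optimizer should earn much more per round than its \emph{Budgeted Stackelberg Equilibrium} value, and the learner's own regret should be small whenever the optimizer keeps its mixed strategy fixed. Fikioris, Sivan, and Tardos recently obtained both, with error $O(\sqrt T)$ over $T$ rounds, by best responding to randomized forecasts that are calibrated in two senses.

We give a short proof of their theorem, using a learner that makes no forecasts. In each round it solves one matrix game, as in the response-based approachability scheme of Bernstein and Shimkin, and takes one projected gradient step. A single lemma shows that its play tracks a sequence of exact best responses, and three applications of Cauchy--Schwarz then give the theorem. All of the original bounds are preserved, and the regret bound improves: on a stationary interval, it no longer depends on what the optimizer does outside that interval.
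\end{abstract}

\section{Introduction}\label{sec:intro}

An opponent who knows which learning algorithm it faces can plan against it. Without budgets, the learner has a standard defense: low swap regret holds such an \emph{optimizer} to its Stackelberg value~\cite{DSS19}. With a budget, even low external regret is unattainable against an adversary~\cite{MTY09}. Fikioris, Sivan, and Tardos~\cite{FST26b} showed that a budgeted learner can nevertheless achieve two goals in every finite game:
\begin{enumerate}
\item \emph{Non-manipulability:} the optimizer gains little over $\BSE$ per round, the best it could get from a learner who best responds subject to its budget.
\item \emph{Low interval stochastic regret:} on an interval where the optimizer plays i.i.d., the learner does almost as well as its best affordable response.
\end{enumerate}
Their proof builds and analyzes a calibrated forecaster designed for the purpose. This paper asks:
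\begin{quote}
\itshape Can the same guarantees be proved directly, without forecasting the optimizer's play?
\end{quote}

\paragraph{Our results}
They can. Below, $\nO$ and $\nL$ are the numbers of actions of the optimizer and the learner, and $\rO$ and $\rL$ are their per-round budgets.

\begin{theorem}[Informal version of Theorems~\ref{thm:main} and~\ref{thm:budgeted}]\label{thm:intro}
There is a learner that needs no advance knowledge of the game matrices, always respects its budget, takes $\mathrm{poly}(T,\nL)$ time per round, and has both of the following properties.
\begin{enumerate}
\item Every adaptive optimizer has expected utility at most
\[
\BSE\cdot T+O\Big(\big(\sqrt{\nO}\,\nL+\sqrt{\nL}/\rL\big)\big(\sqrt T+\nO\big)\Big).
\]
For a budgeted optimizer, the benchmark is its two-phase value and the error grows by a factor $O(1/\rO)$.
\item On every interval where the optimizer plays i.i.d., the learner's expected regret is $O(\sqrt{\nL T}/\rL)$.
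\end{enumerate}
\end{theorem}

This implies the main theorem of~\cite{FST26b} (their Theorem~1.1, with the bounds of their Theorems~6.7 and~7.2). We prove it with a different learner and make no new claim about theirs. Part~1 matches their bound. Part~2 is stronger: they require the whole horizon to split into $S$ stationary intervals, and obtain regret $O(\sqrt{S\nL T}/\rL)$ on each.

\subsection{Comparison With the Calibration-Based Proof}\label{sec:intro:comparison}

Most of the work in~\cite{FST26b} addresses three difficulties, none of which arises for our learner.

\paragraph{1.\ The forecasting game is discontinuous}
Their learner plays a best response to its forecast, so the payoff of the game that selects forecasts jumps as the forecast varies. The minimax theorem is not directly available, and they construct a distribution over forecasts by an inner simulation of up to $50T^3$ gradient steps per round (their Lemma~6.1).

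\paragraph{2.\ The error feeds back into itself}
Their forecaster is steered by the accumulated error. The damage done by an unfamiliar outcome is therefore proportional to the very quantity being bounded. They handle adversarial play by an induction (Lemma~6.2). Stochastic play needs a separate argument, the longest in the proof, which splits the drift into three terms and solves a self-bounding inequality (Lemma~6.3 and Claims~6.4--6.6). The factor $\sqrt S$ enters here.

\paragraph{3.\ Calibration has to be converted into payoffs}
Their regret bound passes from realized to forecast quantities and back through a four-term decomposition (Theorem~5.2). Their budget analysis needs a second martingale argument (Lemma~5.1).

\subsection{Our Techniques}\label{sec:intro:techniques}

\paragraph{Use best responses only as targets}
We summarize each round by a feature vector. The learner tries to keep the sum of these vectors close to a sum of \emph{targets}, each of which is the feature vector of an exact best response to some distribution of outcomes. Following~\cite{BS15}, one zero-sum game supplies both the strategy to play and the distribution to respond to. The best response is computed only after this game is solved, so its discontinuities play no role, and the game reduces to a small matrix.

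\paragraph{Steer with a bounded vector}
The game is defined by a direction in feature space, which we update by projected gradient ascent on the unit ball. An unfamiliar outcome then costs an amount that does not grow with the past error. Also, the gradient analysis can be started at any round. As a result, one short estimate covers adversarial and stochastic play, on every interval.

\paragraph{Read off linear inequalities}
Every target satisfies three linear inequalities: the optimizer earns at most $\BSE$, the learner spends at most $\rL$, and the learner's utility is at least the Lagrangian value of any comparator. Actual play inherits each of them up to the tracking error.

\subsection{Related Work}\label{sec:intro:related}

\paragraph{Strategizing against budgeted learners}
The benchmark $\BSE$ was introduced for auctions in~\cite{FST26a}. The closest work is~\cite{FST26b}, and we keep several of its ideas: the rule for pausing when spending runs ahead, the encoding of a mixing weight by a step function, the tracking of costs weighted by a dual multiplier, the restriction to outcomes already seen together with the comparison to their empirical distribution, and the Lagrangian reduction for a budgeted optimizer. We prove everything we need about these ideas and invoke no result of that paper.

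\paragraph{Approachability and swap regret}
Pairing an equilibrium strategy with a best-response target is due to Bernstein and Shimkin~\cite{BS15}. They proposed it as a way to do Blackwell approachability~\cite{Bla56} without projections or calibration, and applied it to the constrained learning problem of~\cite{MTY09}. Anagnostides et al.~\cite{AFFLS26} used it, also with feature maps and approximate equilibria, to obtain low swap regret and non-manipulability without budgets. Collina et al.~\cite{CFLW26} give a related construction for several learners.

\paragraph{Learning the steering direction}
Choosing the direction by online linear optimization is due to Abernethy, Bartlett, and Hazan~\cite{ABH11}, and the gradient computation we use is Zinkevich's~\cite{Zin03}. Marinov et al.~\cite{MMOSZ26} combine such directions with response targets when the adversary's action set is unknown, and also study play against the convex hull of past actions. Our contribution is to show that these tools, suitably combined, replace all of the forecasting machinery of~\cite{FST26b}.

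\section{Model and Definitions}\label{sec:defs}

We use the model of~\cite{FST26b}. The utility and cost matrices are $\UO,\UL,\CO,\CL\in[0,1]^{\nO\times\nL}$. In round $t\in[T]$ the optimizer plays $i_t\in[\nO]$ and the learner plays $j_t\in[\nL]$. The learner may spend at most $\rL T$ in total, where $\rL\in(0,1]$. Each player has a \emph{null action} whose cost is always zero. The optimizer has no budget until Section~\ref{sec:budgeted}.

\paragraph{Feedback}
Action $i$ induces the \emph{outcome} $k=(u,c)=(\UL[i,:],\CL[i,:])$. Different actions may induce the same outcome. Let $K$ be the set of outcomes and $\hatnO=|K|\le\nO$. For a distribution $f\in\Delta(K)$, write $u(f)$ and $c(f)$ for the mean utility and cost vectors. The learner initially knows only $T$, $\nL$, $\rL$, and its null action. After each round it observes the outcome $k_t=(u_t,c_t)$ induced by $i_t$. Let $K_t=\{k_1,\dots,k_{t-1}\}$.

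\paragraph{The optimizer}
Let $\Hist_{t-1}$ be the history before round $t$, including the learner's past random draws. Given $\Hist_{t-1}$, the action $i_t$ may have any distribution, but it is independent of the learner's draws in round $t$. The optimizer is \emph{stationary} on a fixed interval $\I\subseteq[T]$, with strategy $x\in\Delta_{\nO}$, if this distribution is $x$ for all $t\in\I$.

\paragraph{Budgeted Stackelberg Equilibrium}
Let $\BR(u,c)$ be the set of maximizers of $u^\top y$ over $y\in\Delta_{\nL}$ with $c^\top y\le\rL$, and let $\BR(x)=\BR(x^\top\UL,x^\top\CL)$. The optimizer's benchmark is
\[
\BSE=\sup\big\{x^\top\UO y:\ x\in\Delta_{\nO},\ y\in\BR(x)\big\}.
\]

\paragraph{Standard tools}
We use linear programming duality, and the fact that optimal strategies of a rational zero-sum matrix game can be computed in polynomial time~\cite{Sch86}. We also use Doob's $L^2$ inequality~\cite[Theorem~4.4.4]{Dur19} in the following form: a martingale with $M_0=0$ and at most $T$ increments, each of second moment at most $\sigma^2$, satisfies $\E\max_t|M_t|\le2\sigma\sqrt T$. Running times count operations on real numbers.

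\section{An Algorithm That Tracks Best Responses}\label{sec:algo}

In this section we define the learner and the one error quantity on which all of its guarantees depend.

\paragraph{Plans and responses}
A \emph{plan} $a=(J,q,\lambda)$ consists of a pair of actions $J=(j',j'')\in[\nL]^2$, a weight $q\in[0,1]$, and a price $\lambda\in[0,1/\rL]$. It prescribes the mixed strategy $y(a)=qe_{j'}+(1-q)e_{j''}$. The price is used only for bookkeeping.

For each $f\in\Delta(K)$ we fix a \emph{response} $b(f)$. This is a plan whose strategy $y$ and price $\lambda$ satisfy
\begin{equation}\label{eq:response}
y\in\BR\big(u(f),c(f)\big)
\qquad\text{and}\qquad
u(f)[j]+\lambda\big(\rL-c(f)[j]\big)\le u(f)^\top y\quad\text{for all }j\in[\nL].
\end{equation}
Such a plan exists. The best-response program has two constraints besides nonnegativity, so an optimal vertex $y$ uses at most two actions. Duality gives $\lambda\ge0$ satisfying the inequalities, and the inequality for the null action gives $\lambda\rL\le1$. Both $y$ and $\lambda$ can be found by enumerating pairs of actions.

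\paragraph{Features}
To an outcome $k=(u,c)$, a plan $a=(J,q,\lambda)$, and an action $j$ we assign the vector
\begin{equation}\label{eq:features}
v(k,a,j)=\left(e_{k,J}\otimes\one_{[-1,q]},\ \ \frac{\rL}{\sqrt{\nL}}\big(u+\lambda(\rL\one-c)\big),\ \ \frac{u[j]}{\sqrt{\nL}},\ \ \frac{c[j]}{\sqrt{\nL}}\right)
\end{equation}
in the Hilbert space $L^2([-1,1])^{K\times[\nL]^2}\times\R^{\nL}\times\R\times\R$. The first block holds the indicator function of $[-1,q]$ in coordinate $(k,J)$ and is zero elsewhere. The four blocks have squared norms at most $2,4,1,1$, so $\|v(k,a,j)\|\le3$.

For $f\in\Delta(K)$ and a distribution $p$ over plans, let $v(f,p)$ be the mean of $v(k,a,j)$ when $a\sim p$, $j\sim y(a)$, and independently $k\sim f$. We identify an outcome or a plan with the point mass on it.

\paragraph{The algorithm}
The learner maintains a direction $\theta_t$ in the unit ball. This defines a zero-sum game in which the maximizer picks $k\in K_t$, the minimizer picks a plan $a$, and the payoff is $\ip{\theta_t}{v(k,a)}$. Let $\eta=1/\sqrt T$. An \emph{$\eta$-equilibrium} consists of $f_t\in\Delta(K_t)$ and a finitely supported distribution $p_t$ over plans such that
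\begin{equation}\label{eq:equilibrium}
\ip{\theta_t}{v(k,p_t)}\le\ip{\theta_t}{v(f_t,a)}+\eta
\qquad\text{for all }k\in K_t\text{ and all plans }a.
\end{equation}
Lemma~\ref{lem:game} shows how to find one.

\medskip
\noindent\fbox{\begin{minipage}{0.97\linewidth}
\textbf{Algorithm 1.} Set $\theta_1=0$. In each round $t=1,\dots,T$:
\begin{enumerate}
\item If spending so far is at least $\rL t-1$, play the null action, observe $k_t$, and set $\delta_t=0$.
\item Otherwise the round is \emph{active}. Compute an $\eta$-equilibrium $(f_t,p_t)$, draw $a_t\sim p_t$, play $j_t\sim y(a_t)$, and observe $k_t$. Set
\[
v_t=v(k_t,a_t,j_t),\qquad v_t^\star=v\big(f_t,b(f_t)\big),\qquad \delta_t=v_t-v_t^\star .
\]
\item In both cases, let $\theta_{t+1}$ be the projection of $\theta_t+\eta\delta_t$ onto the unit ball.
\end{enumerate}
\end{minipage}}
\medskip

Round $1$ is never active, so $K_t$ is nonempty whenever it is used. Let $\Act$ be the set of active rounds. The history $\Hist_{t-1}$ determines whether $t\in\Act$, as well as $\theta_t$, $f_t$, $p_t$, and the \emph{target} $v_t^\star$. Note that $\|\delta_t\|\le6$.

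\paragraph{The tracking error}
For an interval $\I$, define
\[
D(\I)=\max_{\I'\text{ a prefix of }\I}\ \Big\|\sum_{t\in\I'}\delta_t\Big\| .
\]
Suppose that a vector $h$ and a number $\beta$ satisfy $\ip{h}{v(f,b(f))}\le\beta$ for every $f\in\Delta(K)$. Then $\ip{h}{v_t}-\beta\le\ip{h}{\delta_t}$ in active rounds. By Cauchy--Schwarz, for every prefix $\I'$ of $\I$, including $\I$ itself,
\begin{equation}\label{eq:transfer}
\sum_{t\in\I'\cap\Act}\big(\ip{h}{v_t}-\beta\big)\le\|h\|\,D(\I).
\end{equation}
The next three lemmas correspond to three choices of $(h,\beta)$.

\section{Low Tracking Error Implies Non-manipulability}\label{sec:manip}

The first choice uses only the first block. As in~\cite{FST26b}, the optimizer's best payoff is a Lipschitz function of the weight $q$, so it can be recovered by integrating its derivative against a step function.

\begin{lemma}\label{lem:manip}
Against any optimizer,
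$\displaystyle\E\sum_{t\in\Act}\big(\UO[i_t,j_t]-\BSE\big)\le\sqrt{2\hatnO}\,\nL\,\E D([T])$.
\end{lemma}

\begin{proof}
For an outcome $k$ and a pair $J=(j',j'')$, let
\[
g_{k,J}(q)=\max_{i\text{ inducing }k}\big(q\,\UO[i,j']+(1-q)\,\UO[i,j'']\big),\qquad q\in[0,1].
\]
This function is piecewise linear and $1$-Lipschitz, with values in $[0,1]$. Let coordinate $(k,J)$ of the first block of $h$ equal $g_{k,J}(0)$ on $[-1,0)$ and $g'_{k,J}$ on $[0,1]$, and let the other blocks be zero. Then $\|h\|^2\le2\hatnO\nL^2$, and $\ip{h}{v(k,a,j)}=g_{k,J}(q)$ for $a=(J,q,\lambda)$.

Fix $f$ and write $b(f)=(J,q,\lambda)$, with strategy $y$. Let $x$ place mass $f_k$ on an action attaining $g_{k,J}(q)$, for each $k$. Then $x$ induces the mean vectors $u(f)$ and $c(f)$, so $y\in\BR(x)$ and
\[
\ip{h}{v(f,b(f))}=\sum_kf_k\,g_{k,J}(q)=x^\top\UO y\le\BSE .
\]
Hence \eqref{eq:transfer} holds with $\beta=\BSE$. In an active round, given $\Hist_{t-1}$, $i_t$, and $a_t$, the optimizer's expected utility is $\UO[i_t,:]\,y(a_t)\le\ip{h}{v_t}$. Taking expectations in \eqref{eq:transfer} finishes the proof.
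\end{proof}

\section{Low Tracking Error Implies Low Stochastic Regret}\label{sec:regret}

We first use the cost coordinate to bound $N(\I)=|\I\setminus\Act|$, the number of non-active rounds in $\I$.

\begin{lemma}\label{lem:budget}
The learner's spending $B_t$ in the first $t$ rounds is always at most $\rL t$. Moreover, every interval $\I$ satisfies $N(\I)\le\big(\sqrt{\nL}\,D(\I)+1\big)/\rL$.
\end{lemma}

\begin{proof}
An active round has $B_t\le B_{t-1}+1<\rL t$, and any other round has $B_t=B_{t-1}$. The first claim follows by induction.

Suppose that $N(\I)>0$, and let $\I'=\{s+1,\dots,\tau\}$ be the prefix of $\I$ that ends at its last non-active round. Since $B_\tau\ge\rL\tau-1$ and $B_s\le\rL s$, the active rounds of $\I'$ cost at least $\rL|\I'|-1$ in total. There are $|\I'|-N(\I)$ of them, so
\[
\rL N(\I)-1\le\sum_{t\in\I'\cap\Act}\big(c_t[j_t]-\rL\big)\le\sqrt{\nL}\,D(\I).
\]
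The last step is \eqref{eq:transfer} with $h=(0,0,0,\sqrt{\nL})$ and $\beta=\rL$, which applies because a best response costs at most $\rL$.
\end{proof}

The remaining two blocks bound the regret in active rounds.

\begin{lemma}\label{lem:regret}
If the optimizer is stationary on $\I$ with strategy $x$, and $y^\star\in\BR(x)$, then
\[
\E\sum_{t\in\I\cap\Act}\big(x^\top\UL y^\star-\UL[i_t,j_t]\big)\le\frac{\sqrt{2\nL}}{\rL}\,\E D(\I).
\]
\end{lemma}

\begin{proof}
Let $h=\sqrt{\nL}\,(0,\ y^\star/\rL,\ -1,\ 0)$. Then $\|h\|\le\sqrt{2\nL}/\rL$ and
\[
\ip{h}{v(k,a,j)}=u^\top y^\star+\lambda\big(\rL-c^\top y^\star\big)-u[j].
\]
Averaging the inequalities in \eqref{eq:response} over $j\sim y^\star$ shows that \eqref{eq:transfer} holds with $\beta=0$. Now consider $\ip{h}{v_t}$ in an active round of $\I$, given $\Hist_{t-1}$. Its first term has mean $x^\top\UL y^\star$. Its second term has nonnegative mean, because the price of $a_t$ is nonnegative and independent of $i_t$, and $x^\top\CL y^\star\le\rL$. Its last term is $-\UL[i_t,j_t]$. Take expectations in \eqref{eq:transfer}.
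\end{proof}

\section{Tracking Error Minimization}\label{sec:tracking}

It remains to show that the algorithm can be run efficiently and that its tracking error is small. For the former, we observe that only a few plans matter in each round.

\begin{lemma}\label{lem:game}
In every active round, an $\eta$-equilibrium exists and can be computed in $\mathrm{poly}(T,\nL)$ time.
\end{lemma}

\begin{proof}
Let $Q$ consist of $0$, $1$, and the weights of the plans $a_s$ and $b(f_s)$ from earlier active rounds, so $|Q|\le2t$. Projection onto the ball is a rescaling, so $\theta_t$ is a linear combination of $\delta_1,\dots,\delta_{t-1}$. Its first block therefore vanishes outside $K_t\times[\nL]^2$ and consists of step functions with jumps in $Q$. In particular, $\theta_t$ has a description of polynomial size.

It follows from \eqref{eq:features} that, for all $k$ and $J$, the payoff $\ip{\theta_t}{v(k,(J,q,\lambda))}$ is affine in $(q,\lambda)$ while $q$ stays between consecutive points of $Q$. So the payoff column of any plan is a convex combination of the columns of the at most $4t\nL^2$ plans with $q\in Q$ and $\lambda\in\{0,1/\rL\}$. Round the entries of this finite matrix, which lie in $[-3,3]$, to the nearest multiples of $1/T$, and let $(f_t,p_t)$ be optimal strategies of the rounded game. Each entry moves by at most $\eta/2$. Thus \eqref{eq:equilibrium} holds for these plans, and hence for all plans.
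\end{proof}

\subsection{Bounding the Tracking Error}

The gradient update reduces $D(\I)$ to the sum of the scalars $\ip{\theta_t}{\delta_t}$. By \eqref{eq:equilibrium}, such a scalar has small mean whenever the distribution of $k_t$ is close to some distribution on outcomes already seen.

\begin{lemma}\label{lem:tracking}
For every interval $\I$ and every optimizer, $\E D(\I)\le33\sqrt T+6\hatnO$. If the optimizer is stationary on $\I$, then $\E D(\I)\le43\sqrt T$.
\end{lemma}

\begin{proof}
Let $h$ be a unit vector. Projection onto the ball does not increase the distance to $h$, so
\[
\|\theta_{t+1}-h\|^2\le\|\theta_t-h\|^2-2\eta\ip{h-\theta_t}{\delta_t}+36\eta^2 .
\]
Sum over a prefix $\I'$ of $\I$, use $\|\theta_t-h\|^2\le4$, and maximize over $h$. On every sample path this gives
\[
\Big\|\sum_{t\in\I'}\delta_t\Big\|\le\sum_{t\in\I'}\ip{\theta_t}{\delta_t}+\frac2\eta+18\eta T
=\sum_{t\in\I'}\ip{\theta_t}{\delta_t}+20\sqrt T .
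\]
Let $d_t=\E[\ip{\theta_t}{\delta_t}\mid\Hist_{t-1}]$. The martingale increments $\ip{\theta_t}{\delta_t}-d_t$ have second moment at most $36$, so Doob's inequality yields
\begin{equation}\label{eq:drift-sum}
\E D(\I)\le32\sqrt T+\sum_{t\in\I}\E\max\{d_t,0\}.
\end{equation}

In a non-active round $d_t=0$. In an active round $d_t=\ip{\theta_t}{v(\pi_t,p_t)-v_t^\star}$, where $\pi_t$ is the distribution of $k_t$ given $\Hist_{t-1}$. If $\pi_t$ is replaced by any $\hat\pi\in\Delta(K_t)$, this expression becomes at most $\eta$, by \eqref{eq:equilibrium} with $a=b(f_t)$. Since $\|\theta_t\|\le1$, in either kind of round
\begin{equation}\label{eq:drift}
\max\{d_t,0\}\le\eta+\sup_a\big\|v(\pi_t,a)-v(\hat\pi,a)\big\|
\qquad\text{for every }\hat\pi\in\Delta(K_t).
\end{equation}
The two bounds of the lemma come from two choices of $\hat\pi$.

\emph{Any optimizer.} In an active round, obtain $\hat\pi$ from $\pi_t$ by moving the mass outside $K_t$ to $k_1$. The supremum is then at most $6\Pr[k_t\notin K_t\mid\Hist_{t-1}]$. The event $k_t\notin K_t$ occurs in at most $\hatnO$ rounds, so the sum in \eqref{eq:drift-sum} is at most $\sqrt T+6\hatnO$.

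\emph{Stationary optimizer.} Here the outcomes in $\I$ are i.i.d.\ with a fixed distribution $\pi$. If $m\ge1$ rounds of $\I$ precede $t$, let $\hat\pi$ be the empirical distribution of their outcomes. Put $\e_u=u(\pi)-u(\hat\pi)$ and $\e_c=c(\pi)-c(\hat\pi)$. Since $\rL$, $\rL\lambda$, and $\|y(a)\|_2$ are at most $1$, every plan $a=(J,q,\lambda)$ satisfies
\begin{align*}
\|v(\pi,a)-v(\hat\pi,a)\|^2
&=(1+q)\|\pi-\hat\pi\|_2^2+\frac{\|\rL\e_u-\rL\lambda\e_c\|_2^2+(\e_u^\top y(a))^2+(\e_c^\top y(a))^2}{\nL}\\
&\le2\|\pi-\hat\pi\|_2^2+\frac{3}{\nL}\big(\|\e_u\|_2^2+\|\e_c\|_2^2\big).
\end{align*}
The last line does not involve $a$. We have $\E\|\pi-\hat\pi\|_2^2=\sum_k\pi(k)(1-\pi(k))/m\le1/m$, and each coordinate of $\e_u$ and $\e_c$ has mean zero and variance at most $1/(4m)$. So the last line has mean at most $4/m$, and the supremum in \eqref{eq:drift} has mean at most $2/\sqrt m$. The first round of $\I$ contributes at most $6$. Hence the sum in \eqref{eq:drift-sum} is at most $6+\sqrt T+\sum_{m=1}^{T}2/\sqrt m\le11\sqrt T$.
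\end{proof}

\subsection{The Main Guarantees}

\begin{theorem}\label{thm:main}
Algorithm~1 takes $\mathrm{poly}(T,\nL)$ time per round and, for every $t$, spends at most $\rL t$ in the first $t$ rounds. It also has the following properties.
\begin{enumerate}
\item \textbf{Non-manipulability:} every adaptive optimizer satisfies $\E\sum_{t=1}^T\UO[i_t,j_t]\le\BSE\cdot T+\Err$, where
\[
\Err=\Big(\sqrt{2\hatnO}\,\nL+\frac{\sqrt{\nL}}{\rL}\Big)\big(33\sqrt T+6\hatnO\big)+\frac1{\rL}.
\]
\item \textbf{Low interval stochastic regret:} if the optimizer is stationary on $\I$ with strategy $x$, and $y^\star\in\BR(x)$, then whatever it does outside $\I$,
\[
\E\sum_{t\in\I}\UL[i_t,j_t]\ge|\I|\cdot x^\top\UL y^\star-\frac{105\sqrt{\nL T}}{\rL}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Each round needs at most one equilibrium, one response, and one update of the polynomial-size vector $\theta_t$, so Lemma~\ref{lem:game} gives the running time. Lemma~\ref{lem:budget} gives the spending bound.

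A non-active round adds at most $1$ to the optimizer's gain over $\BSE$ and at most $1$ to the learner's regret. Part~1 therefore follows from Lemmas~\ref{lem:manip} and~\ref{lem:budget} and the first bound of Lemma~\ref{lem:tracking}, with $\I=[T]$. For Part~2, Lemmas~\ref{lem:budget} and~\ref{lem:regret} and the second bound of Lemma~\ref{lem:tracking} give regret at most $\big(43(\sqrt2+1)\sqrt{\nL T}+1\big)/\rL\le105\sqrt{\nL T}/\rL$.
\end{proof}

\section{Budgeted Optimizer}\label{sec:budgeted}

Now let the optimizer have budget $\rO T$, with $\rO\in(0,1]$. Its benchmark~\cite{FST26a,FST26b} allows two phases:
\[
\BSE_2=\sup\Big\{\alpha\,x_1^\top\UO y_1+(1-\alpha)\,x_2^\top\UO y_2\ :\ \alpha\,x_1^\top\CO y_1+(1-\alpha)\,x_2^\top\CO y_2\le\rO\Big\},
\]
where $\alpha\in[0,1]$, $x_1,x_2\in\Delta_{\nO}$, $y_1\in\BR(x_1)$, and $y_2\in\BR(x_2)$. As in~\cite{FST26b}, we put a price on the optimizer's spending and apply the unbudgeted result. The price can be written down explicitly.

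\begin{theorem}\label{thm:budgeted}
Against Algorithm~1, every adaptive optimizer whose expected total cost is at most $\rO T$ has expected utility at most $\BSE_2\cdot T+2\,\Err/\rO$. The other guarantees of Theorem~\ref{thm:main} are unchanged.
\end{theorem}

\begin{proof}
Let $P$ be the set of pairs $(w,z)=(x^\top\UO y-\BSE_2,\ x^\top\CO y-\rO)$ with $x\in\Delta_{\nO}$ and $y\in\BR(x)$, and let
\[
\mu=\inf\{w/z:\ (w,z)\in P,\ z<0\}.
\]
A pair with $z\le0$ is feasible as a single phase, so it has $w\le0$. The null action gives a pair with $z=-\rO$ and $w\ge-1$. Hence $0\le\mu\le1/\rO$.

We claim that $w\le\mu z$ on $P$. For $z<0$ this follows from the definition of $\mu$, and for $z=0$ we just showed it. If $z>0$, mix $(w,z)$ with any $(w',z')\in P$ having $z'<0$, in proportion $-z'$ to $z$. The mixture meets the budget exactly, so $-z'w+zw'\le0$, that is, $w/z\le w'/z'$. Taking the infimum proves the claim.

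Define $U'[i,j]=\big(\UO[i,j]+\mu(1-\CO[i,j])\big)/(1+\mu)\in[0,1]$. By the claim, the unbudgeted benchmark for $U'$ is at most $\big(\BSE_2+\mu(1-\rO)\big)/(1+\mu)$. The learner never uses the optimizer's utilities, so Theorem~\ref{thm:main} applies to the same play with $U'$ in place of $\UO$. Multiplying by $1+\mu$ and rearranging gives
\[
\E\sum_{t=1}^T\UO[i_t,j_t]\le\BSE_2\cdot T+\mu\Big(\E\sum_{t=1}^T\CO[i_t,j_t]-\rO T\Big)+(1+\mu)\,\Err .
\]
The middle term is nonpositive, and $1+\mu\le2/\rO$.
\end{proof}

\end{document}
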